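# Turbo Decoding with Log-Concave Noise at Large Girth: Iteration Counts Polylogarithmic in the SNR

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of iterations needed by the turbo decoding algorithm (TDA) when the signal has independent, strongly log-concave coordinates and the constituents are linear blocks observed in additive log-concave noise. No smoothness is assumed. Suppose that the factor graph has girth greater than $4k$. Then a number $k$ of iterations of order $\log^2 \mathrm{SNR}$ brings the computed means and marginal densities within any fixed tolerance of the true ones, on average over the coordinates, the signal and the noise. The constants do not depend on the dimension, the block sizes or the noise densities. A Gaussian example shows that order $\log \mathrm{SNR}$ iterations can be necessary.

## 1 Introduction

Iterative decoders are valued because they give good estimates after a few passes over the data. The turbo decoding algorithm [1] is the best-known example. To explain such an algorithm, one must show that its estimates are close to the Bayesian ones and that they get there quickly.

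Rusmevichientong and Van Roy [15] studied the TDA for Gaussian densities. They proved that its covariances converge and that its fixed points have the correct mean, and they asked about other classes of densities. Weiss and Freeman [17] obtained a parallel result on means. Later work extended covariance convergence to vector-valued linear Gaussian models [6] and, for pairwise Gaussian measurements, bounded the error in terms of the depth to which the graph is free of cycles [11]. For more general models, belief propagation is accurate on graphs of large girth when correlations decay [5].

Arguments based on contraction or correlation decay weaken as the signal-to-noise ratio (SNR) grows. Already on a Gaussian chain, the contraction factor is $1-\Theta(\mathrm{SNR}^{-1/2})$. A bound based on that factor requires a number of iterations polynomial in the SNR.

In this paper we obtain a polylogarithmic number, for non-Gaussian densities. We take independent, strongly log-concave coordinates, linear blocks, and additive noise with any log-concave density, such as the uniform density on a convex body. The strength of the observations is measured by an average gain $\ell$, which scales as $\sqrt{\mathrm{SNR}}$. If the girth exceeds $4k$, we show that the mean $m^{(k)}$ computed in $k$ iterations and the posterior mean $\mu$ satisfy
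$$\frac1n\,E|m^{(k)}-\mu|^2\le 4\big(2+\log(k(1+\ell))\big)\sqrt{2/k}.$$
The marginal densities obey a similar bound with a smaller exponent. Both results follow from a bound on an integrated error, whose order is sharp over a wide range of $k$. The proofs also cover belief propagation with more than two constituents.

Our method builds on the area theorems of Méasson, Montanari, Richardson and Urbanke [12] and of Montanari and Tse [13]. These compare iterative and optimal decoders by integrating along a family of channels. We also use the Bethe counting numbers [18], applied to growing balls as in Bowen's $f$-invariant [3], and Gaussian side information as in stochastic localization [8]. The new step is a finite-depth area inequality. Talagrand's inequality bounds its error by the information gained in one iteration, and these gains telescope.

Two other results avoid correlation decay in different settings. Koehler [10] proved dimension-free convergence of belief propagation for ferromagnetic Ising models. El Alaoui and Montanari [7] proved that local estimates are asymptotically accurate on amenable graphs with side information.

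Section 2 defines the model and the decoder. Section 3 proves the upper bounds. Section 4 gives the lower bound and discusses what remains open.

## 2 A Definition of the Model and the Decoder

Let $x\in\Re^n$ have independent coordinates with densities $p_i$. There is a finite family of *blocks*. Block $a$ involves a set of coordinates, also written $a$, and produces
$$y_a=H_ax_a+w_a,\qquad x_a=(x_i)_{i\in a}.$$
The noise vectors $w_a$ have densities $\rho_a$ and are independent of one another and of $x$. We write $H_{ai}$ for the column of $H_a$ that multiplies $x_i$.

Coordinate $i$ lies in $d_i\le D$ blocks, where $D\ge1$. A turbo system has two constituents, each a family of disjoint blocks, so $D=2$. Its interleaver determines how the two families overlap.

Starting from $\nu^{(0)}_{ai}=1$, the decoder computes
$$\nu_{ai}^{(k+1)}(x_i)=\int\rho_a(y_a-H_ax_a)\prod_{j\in a\setminus i}\Big(p_j(x_j)\prod_{a'\ni j,\ a'\ne a}\nu^{(k)}_{a'j}(x_j)\,dx_j\Big)$$
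and reports the densities
$$b_i^{(k)}\propto p_i\prod_{a\ni i}\nu_{ai}^{(k)}.$$
For two constituents, this is the TDA of [15] initialized at the prior. Let $m_i^{(k)}$ be the mean of $b_i^{(k)}$. Let $f_i$ and $\mu_i$ be the posterior density and mean of $x_i$ given all observations $y$.

The *factor graph* has a node for each coordinate and each block, and joins $i$ to $a$ when $i\in a$. Its node set is $V$, and its *girth* is the length of its shortest cycle. For $r\ge0$, let $N_r(i)$ be the ball of radius $2r$ about coordinate $i$. Let $N_r(a)$ be the ball of radius $2r+1$ about block $a$. These balls are *closed*, meaning that they contain every coordinate of each of their blocks. For $i\in a$,
$$N_r(i)\subseteq N_r(a)\subseteq N_{r+1}(i).\tag{1}$$

If the girth exceeds $4k$, then $N_k(i)$ induces a tree. The usual induction from the leaves then shows that $b_i^{(k)}$ is the conditional density of $x_i$ given the observations $y_a$ with $a\in N_k(i)$.

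## 3 The Log-Concave Case

Call a density $p$ *$c$-log-concave* if $p(u)e^{c|u|^2/2}$ is log-concave. Fix $k\ge1$. Throughout this section we make the following assumption.

**Assumption A** *Each $p_i$ is 1-log-concave, each $\rho_a$ is log-concave, and the factor graph has girth greater than $4k$.*

The standard Gaussian prior qualifies. The constant 1 only fixes the scale of $x$.

The *gain* of a log-concave density $\rho$ in a direction $v\ne0$ is
$$\ell(\rho,v)=\sup_{u\ne0}\frac1{|u|}\int|\rho(w+uv)-\rho(w)|\,dw=2|v|\int_{v^\perp}\sup_t\rho(w+tv)\,dw,$$
and $\ell(\rho,0)=0$. The two expressions agree because $\rho$ is unimodal on every line. They are finite because $\rho$ has exponential tails. Put
$$\ell_{ai}=\ell(\rho_a,H_{ai}),\qquad \ell=\frac1n\sum_a\sum_{i\in a}\ell_{ai},\qquad \Lambda=2+\log\big(k(1+\ell)\big).$$
For $N(0,\sigma^2I)$ noise, $\ell_{ai}=\sqrt{2/\pi}\,|H_{ai}|/\sigma$. For noise uniform on a cube $[-\sigma,\sigma]^m$, $\ell_{ai}=\|H_{ai}\|_1/\sigma$.

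We write $h$ for differential entropy, $I(\cdot\,;\cdot)$ for mutual information in nats, and $W_2$ for the quadratic Wasserstein distance. We also write $\mathrm{mmse}(U|O)=E|U-E[U|O]|^2$. The following facts are standard.

**(F1)** Marginals of log-concave functions are log-concave [14]. Hence, if the joint density of $(U,U')$ is $e^{-c|u|^2/2}$ times a log-concave function, then $U$ is $c$-log-concave. Also, the convolution of a $c_1$-log-concave density and a $c_2$-log-concave density is $(c_1^{-1}+c_2^{-1})^{-1}$-log-concave.

**(F2)** If $U$ is $c$-log-concave, then $\mathrm{Var}\,\varphi(U)\le E|\nabla\varphi(U)|^2/c$ for smooth $\varphi$ [4].

**(F3)** If $p$ is $c$-log-concave, then $W_2^2(q,p)\le(2/c)\,\mathrm{KL}(q\|p)$ for every $q$ [2, 16]. The distance between two means is at most $W_2$. So, if the law of $U$ given $O$ is almost surely $c$-log-concave, then for any $O'$,
$$\mathrm{mmse}(U|O)-\mathrm{mmse}(U|O,O')\le\tfrac2c\,I(U;O'|O).\tag{2}$$

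**(F4)** If $U$ has finite variance and $\zeta$ is standard Gaussian and independent of $(U,O)$, then [9]
$$\tfrac{d}{ds}I(U;\sqrt sU+\zeta\,|\,O)=\tfrac12\,\mathrm{mmse}(U\,|\,O,\sqrt sU+\zeta).$$
We also need de Bruijn's form of this identity. If $Y$ has a log-concave density, $K$ is a matrix, and $\xi\in\Re^d$ is an independent standard Gaussian vector, then
$$2t\,\tfrac{d}{dt}h(Y+\sqrt tK\xi)=d-\mathrm{mmse}(\xi\,|\,Y+\sqrt tK\xi).\tag{3}$$
To deduce (3), condition on the part of $Y$ orthogonal to the range of $K$, apply the pseudoinverse of $K$, and set $s=1/t$.

**(F5)** If $U$ has independent components, the chain rule gives $I(U;O)\le\sum_jI(U_j;O|U_{-j})$, where $U_{-j}$ omits component $j$.

Our first lemma is the only place where the size of the gain matters.

**Lemma 1** *Let $\mathcal A$ be a set of blocks containing $i$, and let $l=\sum_{a\in\mathcal A}\ell_{ai}$. If the real random variable $U$ is independent of the noise and has variance at most $\sigma^2$, then*
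$$I\big(U;(H_{ai}U+w_a)_{a\in\mathcal A}\big)\le\min\big\{1+\log(1+\sigma l),\ 2\sqrt{\sigma l}\big\}.$$

*Proof:* Stack the noise vectors into $w$, with density $\rho$, and the columns into $v$. The triangle inequality gives $\ell(\rho,v)\le l$. We may assume that $v\ne0$, $\sigma>0$ and $EU=0$.

Fix $\beta>0$. For $w_0\perp v$, the sets $J_c=\{t:\rho(w_0+tv)>c\}$ are intervals. Define
$$q(w_0+tv)=\int_0^{\sup_{t'}\rho(w_0+t'v)}e^{-\beta\,\mathrm{dist}(t,J_c)}\,dc.$$
Then $q\ge\rho$, $q(w+uv)\ge e^{-\beta|u|}q(w)$, and $\int q\le1+l/\beta$. Using $q/\int q$ as a reference law for the output,
$$I(U;w+Uv)\le E\log\frac{\rho(w)}{q(w+Uv)}+\log\int q\le\beta\sigma+\log(1+l/\beta).$$
Take $\beta=1/\sigma$ or $\beta=\sqrt{l/\sigma}$. ∎

The second lemma limits the value of weak side information.

**Lemma 2** *Let $X$ be 1-log-concave, and let $z=\sqrt sX+\zeta$ with $\zeta$ standard Gaussian and independent of $X$. For disjoint sets of coordinates $J_1,\dots,J_m$,*
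$$\sum_j\mathrm{Var}\,E[X_i|z_{J_j}]\le s\,\mathrm{Var}\,X_i.$$

*Proof:* Let $g_j=E[X_i|z_{J_j}]-EX_i$, $T=\sum_jEg_j^2$, and $\varphi(X)=\sum_jE[g_j|X]$. Then $T=\mathrm{Cov}(X_i,\varphi(X))$.

The $j$th summand of $\varphi$ depends only on $X_{J_j}$. Its gradient is $\sqrt s\,E[g_j\zeta_{J_j}|X]$, whose squared norm is at most $sE[g_j^2|X]$ by Bessel's inequality. By (F2), $\mathrm{Var}\,\varphi(X)\le sT$. The Cauchy–Schwarz inequality now gives $T^2\le sT\,\mathrm{Var}\,X_i$. ∎

### 3.1 Analysis of the Integrated Error

For the analysis, attach to each coordinate an auxiliary observation $z_i=\sqrt s\,x_i+\zeta_i$, where the $\zeta_i$ are independent standard Gaussians. Define
$$G(s)=\frac1n\sum_i\Big[\mathrm{mmse}\big(x_i\,\big|\,y_{N_k(i)},z_{N_k(i)}\big)-\mathrm{mmse}(x_i|y,z)\Big]\ge0.$$
Here a subscript selects the observations at the nodes of that set. Thus $G(s)$ is the excess error of $k$ iterations when $z$ is absorbed into the prior. In particular, $G(0)=\frac1nE|m^{(k)}-\mu|^2$.

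**Theorem 1** *Under Assumption A,*
$$\int_0^\infty G(s)\,ds\le\frac{8D\Lambda^2}{k}.$$

The proof compares the total information about $x$ with an approximation assembled from balls. The two agree when nothing is observed, and again when $x$ is fully revealed. Between these extremes, the approximation gains on the true value at a rate given by the excess error of local estimates, up to a correction. We will show that the correction is small.

#### 3.1.1 Preliminary Lemmas

For $t>0$ and $s\ge0$, place an observation at every node:
$$O_a=y_a+\sqrt t\,H_a\xi_a,\qquad O_i=z_i.$$
The $\xi_a=(\xi_{ai})_{i\in a}$ are independent standard Gaussian vectors. For a function $F$ on sets of nodes and $0\le r<k$, define
$$[F]_r=\sum_aF(N_r(a))-\sum_i(d_i-1)F(N_r(i))-F(V).$$
For $i\in a$, let $A_r(i,a)$ be the component containing $i$ after the edge $\{i,a\}$ is deleted from the tree $N_r(a)$. It is a subset of $N_r(i)$.

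**Lemma 3** *Suppose that $F(S)=\sum_{u\in S}e_u(S)$. Then*
$$[F]_r=\sum_{u\in V}\big[e_u(N_r(u))-e_u(V)\big]-\sum_a\sum_{i\in a}\ \sum_{u\in A_r(i,a)}\big[e_u(N_r(i))-e_u(N_r(a))\big].$$
*In particular, $[F]_r=0$ if $F$ is additive, that is, if each $e_u(S)$ does not depend on $S$.*

*Proof:* Fix $u$. The balls containing $u$ are centered at the coordinates within distance $2r$ of $u$ and at the blocks within distance $2r+1$ of $u$. These centers form a tree, which we root at $u$.

In this tree, every block other than $u$ has one parent coordinate. Every coordinate $i\ne u$ has $d_i-1$ child blocks. If $u$ is a coordinate, it has $d_u$ child blocks.

Pair the term $e_u(N_r(a))$ of each child block with one copy of $-e_u(N_r(i))$ for its parent $i$. Whether $u$ is a block or a coordinate, what remains is $e_u(N_r(u))-e_u(V)$. Finally, $a$ is a child of $i$ exactly when $u\in A_r(i,a)$. ∎

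We apply the lemma to two set functions:
$$M^x(S)=\sum_{i\in S}\mathrm{mmse}(x_i|O_S),\qquad M^\xi(S)=\sum_{a\in S}\mathrm{mmse}(\xi_a|O_S).$$
Let $G^t(s)$ be defined like $G(s)$, with $O_a$ in place of $y_a$. Let
$$\Delta_r=\sum_a\sum_{i\in a}I\big(x_i;O_{N_r(a)}\,\big|\,O_{N_r(i)}\big).$$

The next lemma is the central step. The set $A_r(i,a)$ may have exponentially many nodes, but their total contribution is bounded by information about the single coordinate $x_i$.

**Lemma 4** *For $0\le r<k$,*
$$[M^\xi]_r\ge-2\Delta_r,\qquad [M^x]_r\ge nG^t(s)-\frac{2\Delta_r}{1+s}.$$

*Proof:* Fix $i\in a$ and write $A=A_r(i,a)$. For the first inequality, let $U$ consist of the $\xi_{a'}$ at the blocks $a'\in A$, and let $c=1$. For the second, let $U$ consist of the $x_j$ at the coordinates $j\in A$, and let $c=1+s$.

Take $S=N_r(i)$. Given $O_S$, the joint density of $x$ and $(\xi_{a'})_{a'\in S}$ is proportional to
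$$\prod_jp_j(x_j)\prod_{j\in S}e^{-(z_j-\sqrt sx_j)^2/2}\prod_{a'\in S}e^{-|\xi_{a'}|^2/2}\,\rho_{a'}\big(O_{a'}-H_{a'}(x_{a'}+\sqrt t\,\xi_{a'})\big).$$
Since $A\subseteq S$, (F1) shows that $U$ is conditionally $c$-log-concave. By (2),
$$\mathrm{mmse}(U|O_{N_r(i)})-\mathrm{mmse}(U|O_{N_r(a)})\le\tfrac2c\,I\big(U;O_{N_r(a)}\,\big|\,O_{N_r(i)}\big).\tag{4}$$

The ball $N_r(a)$ is a closed tree. So $x_i$ is the only signal or noise variable that enters both $(U,O_A)$ and $O_{N_r(a)\setminus A}$, and these two are independent given $x_i$. As $A\subseteq N_r(i)$, it follows that $U$ is independent of $O_{N_r(a)}$ given $(x_i,O_{N_r(i)})$. By data processing, (4) remains true when $U$ is replaced by $x_i$ on its right side.

The left side of (4) is the innermost sum in Lemma 3. Hence the triple sum in that lemma is at most $2\Delta_r/c$. The first sum in Lemma 3 is nonnegative in both cases. For $M^x$, it is at least $nG^t(s)$, because $N_r(i)\subseteq N_k(i)$. ∎

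We now bound the sum of the $\Delta_r$. Put
$$c_i=I(x_i;O_V\,|\,z_i,x_{-i}),\qquad \bar c(t,s)=\frac1n\sum_ic_i,\qquad \lambda=\log(1+\ell).$$

**Lemma 5** *We have $\sum_{r=0}^{k-1}\Delta_r\le Dn\,\bar c(t,s)$, and*
$$\bar c(t,s)\le\min\Big\{1+\lambda,\ \frac{D}{2t},\ \frac{2\sqrt\ell}{(1+s)^{1/4}}\Big\}.$$

*Proof:* Fix $i\in a$. The balls are nested by (1), and $N_0(i)=\{i\}$. The chain rule therefore gives
$$\sum_rI\big(x_i;O_{N_r(a)}\,\big|\,O_{N_r(i)}\big)\le I(x_i;O_V|z_i)\le c_i.$$
The last step uses the independence of $x_{-i}$ and $(x_i,z_i)$. Summing over pairs $i\in a$ proves the first claim.

Given $x_{-i}$ and $z_i$, only the $O_a$ with $a\ni i$ carry further information about $x_i$. By (F2), the conditional variance of $x_i$ is at most $1/(1+s)$.

These observations are functions of $(H_{ai}x_i+w_a)_{a\ni i}$ and independent noise. Lemma 1 and Jensen's inequality give the first and third bounds on $\bar c$.

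They are also functions of $(x_i+\sqrt t\,\xi_{ai})_{a\ni i}$ and independent noise. The capacity formula for the Gaussian channel gives $c_i\le\frac12\log(1+D/t)\le D/(2t)$. ∎

#### 3.1.2 Proof of Theorem 1

*Proof:* Let $\mathcal I(S)=I(x;O_S)$, and define
$$\Phi(t,s)=\frac1{nk}\sum_{r=0}^{k-1}[\mathcal I]_r.$$

*Endpoints.* When $s=0$, we have $0\le\mathcal I(S)\le nD/(2t)$. Hence $\Phi(t,0)\to0$ as $t\to\infty$.

For a closed set $S$, (F5) applied conditionally on $z_S$ gives
$$0\le\mathcal I(S)-\sum_{i\in S}I(x_i;z_i)\le n\,\bar c(t,s).$$
The subtracted function is additive, and $\bar c(t,s)\to0$ as $s\to\infty$. By Lemma 3, $\Phi(t,s)\to0$ as $s\to\infty$.

*Derivatives.* By (F4), $\partial_s\mathcal I=M^x/2$. The function $\mathcal I(S)$ differs from $h(O_S)$ by an additive function. So (3) shows that $-\partial_t\mathcal I$ differs from $M^\xi/(2t)$ by an additive function. Lemmas 3, 4 and 5 now give
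$$-\partial_t\Phi\ge-\frac{D\,\bar c}{kt},\qquad \partial_s\Phi\ge\frac12G^t(s)-\frac{D\,\bar c}{k(1+s)}.$$

Set $\tau=D/(k^4(1+\ell)^2)$. Integrate the first inequality over $t\in(\tau,\infty)$ at $s=0$, and the second over $s\in(0,\infty)$ at $t=\tau$. The left sides integrate to $\Phi(\tau,0)$ and $-\Phi(\tau,0)$. Adding the results,
$$\frac12\int_0^\infty G^\tau(s)\,ds\le\frac Dk\Big(\int_\tau^\infty\bar c(t,0)\frac{dt}t+\int_0^\infty\bar c(\tau,s)\frac{ds}{1+s}\Big).$$
Split the first integral at $t=D$ and the second at $1+s=(1+\ell)^2$. By Lemma 5, they are at most $(1+\lambda)(4\log k+2\lambda)+\frac12$ and $2\lambda(1+\lambda)+8$. Therefore
$$\frac12\int_0^\infty G^\tau(s)\,ds\le\frac Dk\Big(4(1+\lambda)(\log k+\lambda)+\frac{17}2\Big).\tag{5}$$

*Removing the added noise.* Let $y^\tau=y+\sqrt\tau H\xi$ denote the block observations at $t=\tau$, where $H\xi=(H_a\xi_a)_a$. Added noise cannot improve a local estimate, so
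$$G(s)\le G^\tau(s)+\tfrac1n\big[\mathrm{mmse}(x|y^\tau,z)-\mathrm{mmse}(x|y,z)\big].$$
By (F4), half the integral of the bracket over $[0,s]$ equals
$$I(x;z|y^\tau)-I(x;z|y)=I(x;y|y^\tau)-I(x;y|y^\tau,z)\le I(x;y)-I(x;y^\tau).$$
Since $h(y)\le h(y^\tau)$, the last difference is at most
$$h(w+\sqrt\tau H\xi)-h(w)=I(\xi;w+\sqrt\tau H\xi).$$
By (F5), Lemma 1 and the Cauchy–Schwarz inequality, this is at most
$$2\tau^{1/4}\sum_a\sum_{i\in a}\sqrt{\ell_{ai}}\le2n\,\tau^{1/4}\sqrt{D\ell}\le\frac{2nD}k.$$

Combine this with (5). Since $\log k+\lambda=\Lambda-2$ and $1+\lambda\le\Lambda-1$,
$$\frac12\int_0^\infty G(s)\,ds\le\frac Dk\Big(4(\Lambda-1)(\Lambda-2)+\frac{21}2\Big)\le\frac{4D\Lambda^2}k,$$
where the last step uses $\Lambda\ge2$. ∎

### 3.2 Analysis of the Means and Marginals

We return to the decoder of Section 2, which has no auxiliary observations. Let
$$\varepsilon_k=4\Lambda\sqrt{D/k}.$$

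**Theorem 2** *Under Assumption A,*
$$\frac1n\,E|m^{(k)}-\mu|^2\le\varepsilon_k.$$

*Proof:* The law of $x$ given $y_{N_k(i)}$ is 1-log-concave. By Lemma 2 with a single set, observing $z_{N_k(i)}$ lowers the local error for $x_i$ by at most $s$. Observing $z$ does not raise the optimal error. Hence $G(s)\ge G(0)-s$.

Since $G\ge0$, its integral is at least $G(0)^2/2$. Theorem 1 gives $G(0)\le\varepsilon_k$. ∎

The experiments in [15] show that correct means can accompany inaccurate densities. Under Assumption A, the marginal densities are accurate too.

**Theorem 3** *Under Assumption A,*
$$\frac1n\sum_iE\,W_2^2\big(b_i^{(k)},f_i\big)\le24\,\varepsilon_k^{1/4}.$$

*Proof:* Write $\varepsilon=\varepsilon_k$ and $Y_i=y_{N_k(i)}$. Coupling $x_i$ with an independent draw from $b_i^{(k)}$ shows that the left side is at most 2. We may therefore assume that $\varepsilon\le1/4$. Put $\delta=\sqrt\varepsilon$, and define
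$$\gamma_i(s)=\mathrm{mmse}(x_i|Y_i,z_i)-\mathrm{mmse}(x_i|y,z_i).$$
We first prove that
$$\frac1n\sum_i\gamma_i(s)\le4\sqrt\varepsilon\qquad\text{for }0\le s\le1/\varepsilon.\tag{6}$$

Let $Q$ contain each coordinate independently with probability $\delta$. For each $j\in Q$, add to the model a block $\{j\}$ with output $z_j$. This creates no cycle and raises $D$ to at most $2D$. It raises the average gain by at most $\delta\sqrt s\le1$ in expectation. Since $\Lambda+\log2\le\sqrt2\,\Lambda$, Theorem 2 and Jensen's inequality bound the expected average excess error in the enlarged model by $2\varepsilon$.

Every coordinate has nonnegative excess error. For $i\in Q$, the excess error is at least
$$\mathrm{mmse}(x_i|Y_i,z_Q)-\mathrm{mmse}(x_i|y,z_i).$$

Let $\psi_i(p)$ be the average of $\mathrm{mmse}(x_i|Y_i,z_R)$ over a random set $R$ that contains $i$, and contains each other coordinate independently with probability $p$. Differentiating this polynomial gives
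$$-\psi_i'(p)=\frac1{1-p}\,E\sum_{j\notin R}\big[\mathrm{mmse}(x_i|Y_i,z_R)-\mathrm{mmse}(x_i|Y_i,z_R,z_j)\big].$$
Given $(Y_i,z_R)$, the vector $x$ is 1-log-concave and $x_i$ has variance at most $1/(1+s)$. Lemma 2 with singleton sets bounds the sum by $s/(1+s)\le1$. As $\delta\le1/2$, we obtain $\psi_i(\delta)\ge\psi_i(0)-2\delta$.

It follows that $\delta\big(\frac1n\sum_i\gamma_i(s)-2\delta\big)\le2\varepsilon$, which is (6).

Now take $s=\varepsilon^{-1/4}$. Let $\tilde f_i$ and $\tilde b_i$ be the convolutions of $f_i$ and $b_i^{(k)}$ with $N(0,1/s)$. They are the laws of $z_i/\sqrt s$ given $y$ and given $Y_i$. By (F4),
$$E\,\mathrm{KL}(\tilde f_i\|\tilde b_i)=I(x_i;z_i|Y_i)-I(x_i;z_i|y)=\frac12\int_0^s\gamma_i(s')\,ds'.$$
By (F1), $\tilde b_i$ is $(1+1/s)^{-1}$-log-concave. So (F3) and (6) give
$$\frac1n\sum_iE\,W_2^2(\tilde f_i,\tilde b_i)\le4(s+1)\sqrt\varepsilon.$$
Each convolution moves a density by at most $s^{-1/2}$ in $W_2$. The quantity in the theorem is therefore at most $8(s+1)\sqrt\varepsilon+8/s\le24\varepsilon^{1/4}$. ∎

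Short cycles can be handled by ignoring the observations that create them.

**Corollary 1** *Add further blocks with log-concave noise to a model satisfying Assumption A, with no restriction on cycles. Suppose that the new observations $y'$ involve at most $\eta n$ coordinates and have total gain at most $n\ell'$. Then the decoder that ignores $y'$ satisfies*
$$\frac1n\,E\big|m^{(k)}-E[x|y,y']\big|^2\le\varepsilon_k+2\eta\big(1+\log(1+\ell'/\eta)\big).$$

*Proof:* By orthogonality, Theorem 2 and (2), the left side is at most $\varepsilon_k+\frac2nI(x;y'|y)$. Since $y$ and $y'$ are independent given $x$, we have $I(x;y'|y)\le I(x;y')$. Apply (F5), Lemma 1 and Jensen's inequality to the coordinates involved in $y'$. ∎

For example, take two constituents with blocks of size at most $d$, joined by a uniformly random interleaver. The expected number of cycles of length at most $4k$ is bounded in terms of $d$ and $k$. Suppose that the decoder ignores the blocks on these cycles. Then the expected extra term tends to zero as $n\to\infty$ with $d$, $k$ and the average gain fixed.

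## 4 Discussion and a Lower Bound

The logarithmic dependence on the SNR cannot be removed, even for Gaussian densities.

**Theorem 4** *Let $k\ge1$ and $L\ge(30k)^8$. There is a Gaussian turbo system satisfying Assumption A, with $\ell\le2\sqrt L$, for which*
$$G(s)\ge\frac{1}{153\,(1+s)}\min\Big\{1,\frac{\log L}k\Big\}\qquad\text{whenever }1\le1+s\le L^{1/8}.$$

*Proof:* Let $M=\max\{4,\lceil16k/\log L\rceil\}$. Then
$$M\le4k,\qquad M\le17\max\{1,k/\log L\},\qquad e^{8k/M}\le\sqrt L.$$

*Construction.* Start with standard Gaussian coordinates $x_0,x_1,\dots,x_{2M}$ and two blocks, both with standard Gaussian noise. The first block observes
$$\sqrt{L/2}\,(x_{2j-1}+x_{2j})+L^{1/8}x_0,\qquad j=1,\dots,M.$$
The second observes $\sqrt L\,P(x_1,\dots,x_{2M})^T$. Here $P$ is an orthogonal projection of rank $M+2$ with constant diagonal, such as a real circulant one. The formula for Gaussian gains shows that $\ell\le2\sqrt L$.

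Every finite graph has finite covers of arbitrarily large girth. A cover of this factor graph is a turbo system with the same gains and the same variance recursion. We will use a cover of girth greater than $4K$, with $K\ge k$ chosen below.

*The recursion.* After $j$ iterations, the coordinates $x_1,\dots,x_{2M}$ enter the first block with a common precision $\beta_j$ and the second with a common precision $\alpha_j$. Initially $\alpha_0=\beta_0=1+s$. The precision reported for $x_0$ after $j\ge1$ iterations is
$$1+s+\frac{ML^{1/4}}{1+L/\beta_{j-1}}.\tag{7}$$

Suppose that a block observes $\sqrt L$ times a projection with constant diagonal $p$, and that all its inputs have precision $\beta$. Its posterior variances are $p/(\beta+L)+(1-p)/\beta$. Its messages therefore have precision $\omega$, where
$$\frac1\omega=\frac{1-p}{p\beta}+\frac1{pL}.\tag{8}$$
The second block has $p=(M+2)/(2M)$. The first lies between two blocks of this kind. Revealing $x_0$ improves it to $p=1/2$. Discarding the component of its output along the all-ones vector degrades it to $p=(M-1)/(2M)$.

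*The error after $k$ iterations.* By (8),
$$\alpha_{j+1}\le1+s+\beta_j,\qquad \beta_{j+1}\le1+s+\tfrac{M+2}{M-2}\,\alpha_j.$$
Since $\frac{M+2}{M-2}\le e^{8/M}$, induction gives $\max\{\alpha_j,\beta_j\}\le(1+s)(j+1)e^{8j/M}$. At $j=k$, expression (7) is therefore at most
$$(1+s)(1+MkL^{-1/4})\le2(1+s).$$

*The optimal error.* Take $s=0$. By (8),
$$\frac1{\alpha_{j+1}}\le\frac{M+1}{(M-1)\beta_j}+\frac3L,\qquad \frac1{\beta_{j+2}}\le\frac{M-2}{(M+2)\alpha_{j+1}}+\frac2L\le\frac{1-1/M}{\beta_j}+\frac5L.$$
Hence $\limsup_jL/\beta_j\le5M$. Choose $K\ge k$ with $L/\beta_{K-1}\le6M$. At $j=K$, expression (7) is at least $L^{1/4}/7$.

In the cover, this is the exact precision of a copy of $x_0$ given a subset of the observations. Its optimal error is therefore at most $7L^{-1/4}$, for every $s$.

The copies of $x_0$ make up a fraction $1/(2M+1)$ of the coordinates. For $1+s\le L^{1/8}$, it follows that
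$$G(s)\ge\frac1{2M+1}\Big(\frac1{2(1+s)}-\frac7{L^{1/4}}\Big)\ge\frac1{9M(1+s)}.$$
The bound on $M$ completes the proof. ∎

Integrating over $s$ gives $\int_0^\infty G\ge\log^2L/(1224k)$ when $\log L\le k\le L^{1/8}/30$. In this range $\Lambda\le\log L$, so Theorem 1 is sharp up to a constant factor.

Taking $s=0$ shows that order $\log L$ iterations are needed to reach a sufficiently small fixed tolerance. The TDA computes the conditional mean given $y_{N_k(i)}$, so this lower bound applies to every estimator confined to those observations.

The chain mentioned in the introduction explains why contraction factors miss this behavior. Blocks $\sqrt L(x_i-x_{i+1})+w_i$ with standard Gaussian noise give the precision map $\omega\mapsto(L^{-1}+(1+\omega)^{-1})^{-1}$. Its fixed point has order $\sqrt L$, and its slope there is $1-\Theta(L^{-1/2})$. Relative errors thus decay slowly, although the variances become small after a few iterations.

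Our results control absolute errors, averaged over coordinates and over data drawn from the model. They count iterations with exact block computations. They do not assert convergence as $k\to\infty$ on a fixed graph with cycles. When the graph branches throughout, the girth condition also forces $n$ to grow exponentially with $k$.

Two questions remain open. For log-concave noise, we have placed the worst-case error of the means between the orders $\Lambda/k$ and $\Lambda/\sqrt k$ in the range above, and we have not closed this gap. Our proof also uses additive noise to degrade the observations while preserving log-concavity. We do not know whether the same iteration bound holds for all log-concave likelihoods.

## References

[1] C. Berrou, A. Glavieux, and P. Thitimajshima, "Near Shannon limit error-correcting coding and decoding: Turbo-codes," in *Proc. IEEE Int. Conf. Commun.*, 1993.

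[2] S. G. Bobkov and M. Ledoux, "From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities," *Geom. Funct. Anal.*, vol. 10, 2000.

[3] L. Bowen, "A measure-conjugacy invariant for free group actions," *Ann. of Math.*, vol. 171, 2010.

[4] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

[5] A. Dembo and A. Montanari, "Gibbs measures and phase transitions on sparse random graphs," arXiv:0910.5460.

[6] J. Du, S. Ma, Y.-C. Wu, S. Kar, and J. M. F. Moura, "Convergence analysis of distributed inference with vector-valued Gaussian belief propagation," arXiv:1611.02010.

[7] A. El Alaoui and A. Montanari, "On the computational tractability of statistical estimation on amenable graphs," arXiv:1904.03313.

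[8] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, vol. 23, 2013.

[9] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inform. Theory*, vol. 51, 2005.

[10] F. Koehler, "Fast convergence of belief propagation to global optima: Beyond correlation decay," arXiv:1905.09992.

[11] D. Marelli, T. Sui, M. Fu, and X. Sun, "Convergence and accuracy analysis for a distributed static state estimator based on Gaussian belief propagation," arXiv:2004.01969.

[12] C. Méasson, A. Montanari, T. Richardson, and R. Urbanke, "The generalized area theorem and some of its consequences," *IEEE Trans. Inform. Theory*, vol. 55, 2009.

[13] A. Montanari and D. Tse, "Analysis of belief propagation for non-linear problems: The example of CDMA (or: How to prove Tanaka's formula)," in *Proc. IEEE Inform. Theory Workshop*, 2006.

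[14] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[15] P. Rusmevichientong and B. Van Roy, "An analysis of turbo decoding with Gaussian densities," in *Advances in Neural Information Processing Systems 12*, pp. 575–581.

[16] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[17] Y. Weiss and W. T. Freeman, "Correctness of belief propagation in Gaussian graphical models of arbitrary topology," in *Advances in Neural Information Processing Systems 12*, pp. 673–679.

[18] J. S. Yedidia, W. T. Freeman, and Y. Weiss, "Constructing free-energy approximations and generalized belief propagation algorithms," *IEEE Trans. Inform. Theory*, vol. 51, 2005.
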